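\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tto}{\rightrightarrows}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\ball}{\mathbb B}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\domm}{dom}
\DeclareMathOperator{\dist}{dist}

\title[Maximal fibre conditions]{Maximal Fibre Conditions for Anisotropic
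Semiregularity of Generalized Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two theorems of Roubal derive anisotropic semiregularity of a generalized
equation from a covering model whose compact correction fibres are rationally
acyclic. We weaken the fibre hypothesis to one that cannot be weakened again.
For a target of finite dimension $m\ge2$ and a fixed prime $\ell$, it suffices
that each fibre be connected, have $\ell$-divisible first integral \v{C}ech
cohomology, have no rational cohomology in degrees $2,\ldots,m-2$, and, if
$m\ge3$, have no nonzero rational class of degree $m-1$ with square zero.

The main result is the matching lower bound. Let $K$ be any nonempty compact
subset of a Euclidean space that violates this condition. We construct a
closed-graph mapping, linearly open at the origin, whose nonempty localized
fibres satisfy the condition or are homeomorphic to $K$, and whose openness
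is destroyed by a flat $C^\infty$ perturbation. The dimension of its source
is finite and depends on $K$.

It follows that rational acyclicity is not a maximal hypothesis in the
Eilenberg--Montgomery theorem on Euclidean balls. Each prime gives a different
maximal extension.
\end{abstract}

\maketitle

\section{Introduction}

A model passes its covering property to a nearby equation when an associated
correction mapping has a fixed point. The values of that mapping are fibres
of the model, so the reach of the method depends on the topology that these
fibres may have. Roubal \cite{Roubal} applies the method to the generalized
equation
$$
y\in f(x)+F(x)
$$
with a finite-dimensional graded target $Y=Y_1\oplus\cdots\oplus Y_p$, and
obtains estimates of the form
\begin{equation}\label{eq:estimate}
\dist\bigl(\bx,(f+F)^{-1}(y)\bigr)
\le M\max_{1\le i\le p}\|P_i(y-\by)\|^{1/i}
\qquad(y\text{ near }\by),
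\end{equation}
where $P_i$ is the projection onto $Y_i$. His perturbation theorem and his
exact-model theorem \cite[Theorems~4.1 and~6.4]{Roubal} require the localized
fibres to be acyclic over $\Q$. He names weaker assumptions on these fibres
as a direction for further work \cite[Section~9]{Roubal}. We carry this
weakening to a point at which it has to stop.

Let $m:=\dim Y\ge2$, fix a prime $\ell$, and let $\K_{m,\ell}$ be the class of
nonempty compact metrizable spaces $K$ whose \v{C}ech cohomology has the
following properties:
\begin{enumerate}[label={\rm(K\arabic*)}]
\item $K$ is connected and $H^1(K;\Z)=\ell H^1(K;\Z)$;
\item $H^j(K;\Q)=0$ for $2\le j\le m-2$;
\item if $m\ge3$, then $c\smile c\ne0$ for every nonzero
$c\in H^{m-1}(K;\Q)$.
\end{enumerate}
The divisibility in (K1) says that every nowhere vanishing continuous complex
function on $K$ has a continuous $\ell$th root.

The first result, Theorem~\ref{thm:transfer}, is that both theorems of
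\cite{Roubal} remain true with $\K_{m,\ell}$ in place of the acyclic sets.
The main result, Theorem~\ref{thm:maximal}, is that both become false as soon
as a single further compact subset of a Euclidean space is admitted as a
fibre. No local regularity of that set is assumed. In the counterexamples the
perturbation is $C^\infty$ and flat, and the range of $f+F$ is not even a
neighborhood of $\by$.

Different primes give different classes. Hence there are infinitely many
maximal improvements of acyclicity, and no weakest one. For locally connected
fibres the prime disappears, and we obtain a necessary and sufficient
condition for a fibre to be admissible together with the acyclic sets in
dimension $m$ (Corollary~\ref{cor:peano}).

\subsection*{Position with respect to fixed-point theorems with nonacyclic values}

Coincidence theorems on an $m$-ball for fibres that are acyclic over one
field, in degrees up to $m-1$, are classical consequences of the
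Vietoris--Begle theorem; see \cite{EM,Begle,Gorniewicz,Saveliev}. No novelty
is claimed for that case. It includes $\ell$-adic solenoids taken by
themselves, since they are acyclic modulo $\ell$. What (K1) adds is that such
fibres can be mixed with all rationally acyclic ones. For example,
$\K_{m,2}$ contains both the dyadic solenoid and the real projective plane,
and no field makes both acyclic.

Connelly \cite{Connelly} proves a fixed-point theorem on the $m$-ball in
which the values may have nonzero reduced cohomology in degree $j$ over a set
of dimension at most $m-j-2$, and he shows that these dimension bounds are
best possible. We follow him in using the Leray spectral sequence and a
no-retraction formulation. Our hypotheses place no restriction on the set
over which the fibres fail to be acyclic. Moreover, (K3) covers situations in
which the fundamental class of the ball is lost in cohomology
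(Example~\ref{ex:four}).

On the negative side, O'Neill's circle-valued mapping of the disc
\cite{ONeill} and Connelly's examples exhibit particular values for which
fixed points are lost. Here the offending value is prescribed and arbitrary.
Our construction borrows Dror's idea of killing homology by a tower of
principal fibrations \cite{Dror}, and the device from shape theory of mapping
into smaller and smaller neighborhoods of a compact set. The additional step
is a truncation that turns the tower into a compact finite-dimensional fibre
without creating rational cohomology in the top degree.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:range}
proves the positive results. Section~\ref{sec:obstructions} contains the
topological constructions, which Section~\ref{sec:maximal} converts into
generalized equations. Section~\ref{sec:examples} gives consequences and
examples.

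\section{Cohomological and anisotropic preliminaries}
\label{sec:prelim}

\subsection{Compacta and fibre classes}

A \emph{compactum} is a nonempty compact metrizable space, and a
\emph{continuum} is a connected compactum. A compactum is finite-dimensional
if and only if it embeds in a Euclidean space. A \emph{map} is single-valued
and continuous. We write $B^m$ for the closed Euclidean unit ball and
$S^{m-1}$ for its boundary.

Cohomology is \v{C}ech cohomology for compacta and singular cohomology for
spaces of the homotopy type of a CW complex. Integer coefficients are
omitted. The groups $H^j(K)$ of a compactum are countable, they vanish for
$j>\dim K$, and they turn inverse limits of compacta into direct limits.
Furthermore, $H^j(K;\Q)=H^j(K)\otimes\Q$. The group $H^1(K)$ consists of the
homotopy classes of maps $K\to S^1$ and is torsion-free.

A compactum is \emph{acyclic} if its reduced rational cohomology vanishes.
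This agrees with the definition in \cite{Roubal}, because rational \v{C}ech
homology is the dual of rational \v{C}ech cohomology. Put
$$
\K_{\infty,\ell}:=\bigcap_{m\ge2}\K_{m,\ell}.
$$
This class consists of the continua with $H^1(K)=\ell H^1(K)$ and
$H^j(K;\Q)=0$ for all $j\ge2$. It contains every acyclic compactum. It also
contains the $\ell$-adic solenoid
$$
\Sigma_\ell:=\{(z_0,z_1,\ldots):z_r\in S^1\subset\mathbb C,\
z_{r+1}^\ell=z_r\},
$$
which is a one-dimensional continuum with $H^1(\Sigma_\ell)=\Z[1/\ell]$.

The following well-known fact explains the cup square in (K3).

\begin{lemma}\label{lem:sphere}
Let $V$ be a finite CW complex, let $k\ge2$, and let $c\in H^k(V;\Q)$ satisfy
$c^2=0$. Then some map $V\to S^k$ pulls a generator back to $qc$ with
$q\in\Q\setminus\{0\}$.
\end{lemma}

\begin{proof}
The rationalization of $S^k$ is $K(\Q,k)$ for odd $k$, and it is the homotopy
fibre of the squaring map $K(\Q,k)\to K(\Q,2k)$ for even $k$. Hence $c$ is
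induced by a map into the rationalization. That space is also the mapping
telescope of a sequence of self-maps of $S^k$ of nonzero degree
\cite{Sullivan}. The image of $V$ lies in a finite part of the telescope,
which deformation retracts onto $S^k$.
\end{proof}

\subsection{The two transfer conditions}

Throughout, $Y=Y_1\oplus\cdots\oplus Y_p$ is a normed space of finite
dimension $m\ge2$, with projections $P_i$. Following \cite{Roubal}, set
$$
q_p(y):=\max_i\|P_iy\|^{1/i},\qquad
\|y\|_\Sigma:=\sum_i\|P_iy\|,\qquad
D_t:=\sum_it^{i-1}P_i.
$$
Let $Q_p(s):=\{y:q_p(y)\le s\}$, and let $\ball_Y^\Sigma$ be the closed unit
ball of $\|\cdot\|_\Sigma$. For $s>0$ the set $Q_p(s)$ is a symmetric convex
body, and $Q_p(s)+Q_p(s')\subset Q_p(s+s')$.

In the next two definitions $\K$ is a class of compacta. When $\K$ is the
class of acyclic compacta, they are the hypotheses of
\cite[Theorem~4.1]{Roubal} and \cite[Theorem~6.4]{Roubal}, respectively.

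\begin{definition}\label{def:perturbation}
Let $F:\R^n\tto Y$ have a closed graph and a closed domain, let
$(\bx,\by)\in\gph F$, and let $\eta:\domm F\to Y$ be continuous near $\bx$.
The pair $(\eta,F)$ satisfies the \emph{$\K$-perturbation condition} with
constants $a>\lambda\ge0$ if there are $r,s>0$ such that, for every
$t\in(0,r]$,
\begin{enumerate}[label={\rm(\roman*)}]
\item $\by+Q_p(at)\subset F(\ball[\bx,t])$;
\item $F^{-1}(w)\cap\ball[\bx,t]$ is empty or belongs to $\K$ for every
$w\in\by+Q_p(s)$;
\item $q_p(\eta(x)-\eta(\bx))\le\lambda\|x-\bx\|$ for every
$x\in\domm F\cap\ball[\bx,r]$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:model}
Let $p\ge2$, let $X$ be a Banach space, and let $f$ be a $C^p$ mapping from a
neighborhood of $\bx\in X$ to $Y$ with $P_if^{(j)}(\bx)=0$ for $1\le j<i\le p$.
Let $F:X\tto Y$ have a closed graph and let $\by\in f(\bx)+F(\bx)$. For
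$h\in X$, put
$$
x_t:=\bx+th,\qquad
A_t\xi:=\sum_{i=1}^p\frac{t^{i-1}}{(i-1)!}P_if^{(i)}(\bx)[h]^{i-1}\xi.
$$
The pair $(f,F)$ satisfies the \emph{$\K$-model condition} along $h$ if there
are a finite-dimensional subspace $E\subset X$, constants $a,\rho_0>0$, and
points $v_t\in F(x_t)$ for small $t>0$ such that
\begin{enumerate}[label={\rm(\roman*)}]
\item $y_t:=f(x_t)+v_t$ satisfies $\|D_t^{-1}(y_t-\by)\|_\Sigma=o(t)$;
\item for every $\rho\in(0,\rho_0]$ there is $r_\rho>0$ such that
$$
\{\xi\in\rho t\ball_E:v_t+w\in A_t\xi+F(x_t+\xi)\}\in\K
$$
whenever $t\in(0,r_\rho]$ and $w\in D_t(a\rho t\ball_Y^\Sigma)$.
\end{enumerate}
\end{definition}

Only finite-dimensional compacta can occur as fibres in either definition.

\section{Ranges of mappings with nonacyclic fibres}
\label{sec:range}

We begin with a coincidence theorem on a ball in the target space.

\begin{theorem}\label{thm:coincidence}
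Let $m\ge2$, let $\ell$ be a prime, let $\Gamma$ be a compactum, and let
$\pi,\sigma:\Gamma\to B^m$ be maps. If $\pi^{-1}(y)\in\K_{m,\ell}$ for every
$y\in B^m$, then $\pi(z)=\sigma(z)$ for some $z\in\Gamma$.
\end{theorem}

\begin{proof}
Suppose that there is no such point. Let $M$ be the mapping cylinder obtained
from $\Gamma\times[0,1]$ and $B^m$ by identifying $(z,0)$ with $\pi(z)$. Let
$r:M\to B^m$ be its retraction, and put
$$
M_0:=(\Gamma\times\{1\})\cup r^{-1}(S^{m-1}).
$$
The formula $\psi(z,s):=\pi(z)-s\sigma(z)$ defines a map
$\psi:(M,M_0)\to(\R^m,\R^m\setminus\{0\})$ that is the identity on $B^m$. Let
$u\in H^m(M,M_0)$ be the pullback of a generator. The restriction
homomorphism
$$
\chi:H^m(M,M_0)\longrightarrow H^m(B^m,S^{m-1})\cong\Z
$$
sends $u$ to a generator.

Consider the Leray spectral sequence \cite[Chapter~IV]{Bredon}
$$
E_2^{a,b}=H^a(B^m;\mathcal H^b)\Longrightarrow H^{a+b}(M,M_0).
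$$
The stalk of $\mathcal H^b$ at $y$ is $H^b(r^{-1}(y),r^{-1}(y)\cap M_0)$. It
vanishes for $y\in S^{m-1}$. At an interior point it equals
$\widetilde H^{b-1}(\pi^{-1}(y))$, because $r^{-1}(y)$ is the cone over
$\pi^{-1}(y)$.

The fibres are nonempty and connected, so the rows $b=0,1$ vanish. Thus
$D:=E_\infty^{m-2,2}$ is a subgroup of $H^m(M,M_0)$ and a quotient of
$H^{m-2}(B^m;\mathcal H^2)$. The stalks of $\mathcal H^2$ are torsion-free
and, by (K1), $\ell$-divisible. Hence multiplication by $\ell$ is an
automorphism of $\mathcal H^2$, and $D=\ell D$. The only $\ell$-divisible
subgroup of $\Z$ is zero, so
\begin{equation}\label{eq:chiD}
\chi(D)=0.
\end{equation}
If $m=2$, then $D=H^2(M,M_0)$, and this is already a contradiction.

Let $m\ge3$. For $3\le b\le m-1$, the stalks of $\mathcal H^b$ are torsion
groups by (K2). Cohomology of a compact space commutes with direct limits of
sheaves, so the groups $E_\infty^{m-b,b}$ are torsion for these $b$.

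It remains to examine the image of $u$ in
$E_\infty^{0,m}\subset H^0(B^m;\mathcal H^m)$. Its germ at an interior point
$y$ is the pullback of a generator of $H^{m-1}(\R^m\setminus\{0\})$ under
$\psi(\cdot,1):\pi^{-1}(y)\to\R^m\setminus\{0\}$. This class has square zero,
so it has finite order by (K3). A section over a compact space all of whose
germs have finite order has finite order itself. Descending through the
filtration, we find $N\ge1$ with $Nu\in D$. Since $\chi(Nu)=\pm N$, this
contradicts \eqref{eq:chiD}.
\end{proof}

\begin{corollary}\label{cor:range}
Let $\Omega$ be a compactum, let $G:\Omega\tto Y$ have a closed graph, and let
$\Xi\subset Y$ be a symmetric convex body or $\{0\}$. Let $e:\Omega\to\Xi$ be
continuous and let $y\in Y$. If $G^{-1}(y+w)\in\K_{m,\ell}$ for every
$w\in\Xi$, then $y\in(e+G)(\Omega)$.
\end{corollary}

\begin{proof}
The case $\Xi=\{0\}$ is immediate. Otherwise $\Xi$ is homeomorphic to $B^m$.
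Apply Theorem~\ref{thm:coincidence} to
$\Gamma:=\{(w,x)\in\Xi\times\Omega:y+w\in G(x)\}$, with $\pi(w,x):=w$ and
$\sigma(w,x):=-e(x)$.
\end{proof}

With this range statement in hand, the scaling arguments of \cite{Roubal}
apply unchanged. We include them because they are short.

\begin{theorem}\label{thm:transfer}
Let $\dim Y=m\ge2$, let $\ell$ be a prime, and let $\K:=\K_{m,\ell}$.
\begin{enumerate}[label={\rm(\alph*)}]
\item Under the $\K$-perturbation condition, for all small $t>0$,
$$
\eta(\bx)+\by+Q_p((a-\lambda)t)\subset(\eta+F)(\ball[\bx,t]).
$$
\item Under the $\K$-model condition, there are $c,\rho>0$ such that, for all
small $t>0$,
$$
\by+D_t(ct\ball_Y^\Sigma)\subset(f+F)(\bx+th+\rho t\ball_E).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $t\le r$ be so small that $at\le s$ and $\eta$ is continuous on
$\Omega:=\domm F\cap\ball[\bx,t]$. Put $\Xi:=Q_p(\lambda t)$. If
$y\in\by+Q_p((a-\lambda)t)$, then $y+\Xi\subset\by+Q_p(at)$, so the localized
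fibres over $y+\Xi$ are nonempty and belong to $\K$. Apply
Corollary~\ref{cor:range} with $G:=F|_\Omega$ and $e:=\eta-\eta(\bx)$.

(b) Put $e_t(\xi):=f(x_t+\xi)-f(x_t)-A_t\xi$. By
\cite[Lemma~5.2(i)]{Roubal}, there is $\rho\in(0,\rho_0]$ such that
$$
\|D_t^{-1}e_t(\xi)\|_\Sigma\le\tfrac a4\|\xi\|
\quad\text{for all small }t\text{ and all }\xi\in\rho t\ball_E.
$$
For small $t$ we also have $\|D_t^{-1}(y_t-\by)\|_\Sigma\le a\rho t/4$. Set
$c:=a\rho/2$ and $\Xi:=D_t(\frac14a\rho t\ball_Y^\Sigma)$. If
$y\in\by+D_t(ct\ball_Y^\Sigma)$, then
$y-y_t+\Xi\subset D_t(a\rho t\ball_Y^\Sigma)$. Apply
Corollary~\ref{cor:range} to the point $y-y_t$, with $\Omega:=\rho t\ball_E$,
$G(\xi):=A_t\xi+F(x_t+\xi)-v_t$, and $e:=e_t$.
\end{proof}

Both inclusions give estimates of the form \eqref{eq:estimate}; see
\cite[Remark~2.3 and Corollary~2.4]{Roubal}. We now turn to the converse.

\section{Obstructions with a prescribed fibre}
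\label{sec:obstructions}

\subsection{Obstructions from degrees zero and one}

\begin{definition}\label{def:obstruction}
An \emph{obstruction in dimension $k\ge1$} is a surjective map $\pi$ from a
finite-dimensional compactum $\Gamma$ onto a space $B$ homeomorphic to $B^k$
such that the restriction $\pi^{-1}(\partial B)\to\partial B$ extends to a map
$\Gamma\to\partial B$.
\end{definition}

By Borsuk's homotopy extension theorem, it is enough to extend the
restriction up to homotopy. If $B\subset\R^k$ is a convex body with $0$ in
its interior, then the extension and the homotopy may take values in
$\R^k\setminus\{0\}$.

\begin{lemma}\label{lem:raise}
If there is an obstruction in dimension $k$, then there is one with the same
fibres in every dimension $m\ge k$.
\end{lemma}

\begin{proof}
Let $\pi:\Gamma\to B^k$ be an obstruction, with extension
$g:\Gamma\to S^{k-1}$. Consider $(z,s)\mapsto(\pi(z),s)$ from
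$\Gamma\times[-1,1]$ onto $B^k\times[-1,1]$. The map $(z,s)\mapsto(g(z),s)$
has no zero. Over the boundary we have $|s|=1$ or $g(z)=\pi(z)$, so the
segment joining the two maps avoids zero there. This gives an obstruction in
dimension $k+1$, and we iterate.
\end{proof}

We use the following theorem of Wilson \cite{Wilson}: every locally connected
continuum is the image of the Menger curve under a map with connected fibres.
Embed a given finite-dimensional continuum in a cube and take its preimage
under such a map. This shows that it is the image of a continuum of dimension
at most one.

\begin{proposition}\label{prop:low}
Let $K$ be a finite-dimensional compactum.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $K$ is disconnected, there is an obstruction in dimension $1$ whose
fibres are $K$ and points.
\item If $K$ is a locally connected continuum with $H^1(K)\ne0$, there is an
obstruction in dimension $2$ whose fibres are $K$ and points.
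\item If $K$ is a continuum with $H^1(K)\ne\ell H^1(K)$, there is an
obstruction in dimension $2$ in which one fibre is $K$ and all other fibres
belong to $\K_{\infty,\ell}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Split $K$ into disjoint nonempty closed sets $K_\pm$ and choose
$k_\pm\in K_\pm$. Project
$$
\Gamma:=([-1,0]\times\{k_-\})\cup(\{0\}\times K)\cup([0,1]\times\{k_+\})
$$
onto $[-1,1]$. The extension equals $\pm1$ on $\{0\}\times K_\pm$ and on the
segment attached to it.

(b) The space $K$ is path connected and locally path connected. An essential
map $K\to S^1$ does not lift to $\R$, so its image on fundamental groups is
$k\Z$ for some $k\ge1$. Its lift $c$ to the $k$-fold covering of $S^1$ is
surjective on fundamental groups. Choose a loop $\gamma:S^1\to K$ with
$\deg(c\gamma)=1$. The mapping cylinder $\Gamma$ of $\gamma$ projects onto
the disc by collapsing $K$ to the centre. The composition
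$\Gamma\to K\xrightarrow{c}S^1$ is the required extension up to homotopy.

(c) We first make an observation about roots. If $Z$ is a continuum and the
class of $c:Z\to S^1$ is not divisible by $\ell$, then
$$
Z_r:=\{(x,\zeta)\in Z\times S^1:\zeta^{\ell^r}=c(x)\}
$$
is connected for every $r\ge1$. Indeed, $Z_r\to Z$ is a covering with deck
group $\Z/\ell^r$. Every nonempty open and closed subset of $Z_r$ maps onto
$Z$, so $Z_r$ has finitely many components, and the group permutes them
transitively. If there were more than one, their stabilizer would lie in the
subgroup of index $\ell$. Then $Z_1$ would have $\ell$ components, each the
graph of an $\ell$th root of $c$, which is impossible.

Choose $c:K\to S^1$ whose class is not divisible by $\ell$. After a rotation,
$c(k_0)=1$ for some $k_0\in K$. The space
$$
\widetilde K:=\{(k,z)\in K\times\Sigma_\ell:c(k)=z_0\}
$$
is an inverse limit of the coverings just considered, so it is a continuum.
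Let $J_0$ be a continuum of dimension at most one that maps onto
$\widetilde K$.

Construct continua $J_0\leftarrow J_1\leftarrow\cdots$ as follows. At step
$i$, select a class in $H^1(J_i)$. If it is divisible by $\ell$, put
$J_{i+1}:=J_i$. Otherwise let $J_{i+1}$ be the connected $\ell$-fold covering
on which it acquires a root. The groups are countable, so we can arrange that
the image of every class of every $J_i$ is eventually selected. Then
$J:=\varprojlim J_i$ is a continuum of dimension at most one with
$H^1(J)=\ell H^1(J)$. Thus $J\in\K_{\infty,\ell}$, and there is a surjection
$(\alpha,\beta):J\to\widetilde K$.

Form the double mapping cylinder
$$
\Delta:=K\cup_\alpha(J\times[0,1])\cup_\beta\Sigma_\ell,
$$
with its projection $\tau:\Delta\to[0,1]$. The maps $c$ on $K$, $c\alpha$ on
$J\times[0,1]$, and $z\mapsto z_0$ on $\Sigma_\ell$ combine into a map
$g:\Delta\to S^1$. Let $\omega:[0,1]\to\Sigma_\ell$ be the path that starts
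at $(1,1,\ldots)$ and whose coordinate $z_0$ runs once around $S^1$. Both
$(k_0,\omega(0))$ and $(k_0,\omega(1))$ lie in $\widetilde K$. Choose
preimages $j_0,j_1\in J$ of these points. Let $\gamma$ be the loop that runs
from $k_0$ along $\{j_0\}\times[0,1]$, follows $\omega$, returns along
$\{j_1\}\times[0,1]$, and then rests at $k_0$. The map $g\gamma$ has degree
one.

Let $B$ be the set of points of the plane at distance at most one from the
segment $I:=[0,1]\times\{0\}$. It is the mapping cylinder of the
nearest-point map $\partial B\to I$. Parametrize $\gamma$ by $\partial B$ so
that $\tau\gamma$ is this map, and let $\Gamma$ be the mapping cylinder of
$\gamma$. Then $\Gamma$ is a finite-dimensional compactum, and $\tau$ induces
a surjection $\pi:\Gamma\to B$. Its fibres over $I$ are $K$, $J$, and
$\Sigma_\ell$, and its other fibres are points. The composition
$\Gamma\to\Delta\xrightarrow{g}S^1\cong\partial B$ has degree one on
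$\pi^{-1}(\partial B)=\partial B$. Hence $\pi$ is an obstruction.
\end{proof}

\subsection{Obstructions from higher degrees}

In part (b) above, a cohomology class of $K$ was detected by a map
$S^1\to K$. A class of degree $d\ge2$ need not be detected by any map
$S^d\to K$, and $K$ may contain no arc at all. The next lemma provides a
substitute for the sphere. One point of $S^d$ is replaced by a continuum $J$,
and the resulting space is mapped into arbitrarily small neighborhoods of $K$.

\begin{lemma}\label{lem:main}
Let $d\ge2$, and let $K_1\supset K_2\supset\cdots$ be connected compact
polyhedra with intersection $K$. Assume that $H^j(K;\Q)=0$ for $2\le j<d$.
Let $T$ be homotopy equivalent to $S^d$ or to the loop space
$\Omega S^{d+1}$, and let $\iota:S^d\to T$ generate $\pi_d(T)\cong\Z$. Suppose
that $g:K_1\to T$ pulls a generator of $H^d(T)$ back to a class whose
restriction to $K$ has infinite order. Then there are a finite-dimensional
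compactum $L$, a surjective map $\kappa:L\to S^d$, and maps
$\phi_i:L\to K_i$ such that
\begin{enumerate}[label={\rm(\roman*)}]
\item one fibre of $\kappa$ is a continuum $J$ with $H^1(J)\cong H^1(K)$ and
$H^j(J;\Q)=0$ for all $j\ge2$, and the other fibres are points;
\item $\phi_{i+1}$ and $\phi_i$ are homotopic in $K_i$;
\item $g\phi_1$ is homotopic to $\iota\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a space has \emph{finite type} if it is homotopy equivalent to a
connected CW complex with finite skeleta. We use two standard facts. A
connected loop space with finitely generated homotopy groups has finite type,
and so does the total space of a fibration whose base and fibre have finite
type. A \emph{tower} is an inverse sequence $W=(W_i)_{i\ge i_0}$ of spaces of
finite type. We put $H^j(W):=\varinjlim H^j(W_i)$, which is a countable
group. The tower $(K_i)$ has the cohomology of $K$.

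\emph{Step 1: killing one class.}
Let $T'$ be $T$, with $k:=d$, or $K(\Z,k)$, with $k\ge d$. Suppose that a map
from a term of a tower $W$ to $T'$ pulls a generator of $H^k(T')$ back to a
class $b\in H^k(W)$. For that term and all later ones, let $W_i'$ be the
space of pairs $(x,\omega)$, where $x\in W_i$ and $\omega$ is a path in $T'$
from the image of $x$ to the base point. These spaces form a tower $W'$.

The fibration $W_i'\to W_i$ has the $(k-2)$-connected fibre $\Omega T'$. Its
local coefficients are trivial, since $T'$ is simply connected. In the direct
limit, the Serre spectral sequence gives $H^j(W)\cong H^j(W')$ for $j\le k-2$
and an exact sequence
$$
0\to H^{k-1}(W)\to H^{k-1}(W')\to\Z
\xrightarrow{\,1\mapsto\pm b\,}H^k(W)\to H^k(W').
$$
Consequently, if $b$ has infinite order, then passing to $W'$ kills $b$ and
preserves the integral cohomology in all degrees below $k$.

\emph{Step 2: a tower without higher rational cohomology.}
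Fix $k_0\in K$ and take $*:=g(k_0)$ as the base point of $T$. Apply Step~1 to
$(K_i)$ and $g$, and call the result $W^0$. Identify $S^d$ with
$B^d/S^{d-1}$, and represent $\iota$ by a map $\iota':B^d\to T$ that sends
$S^{d-1}\cup\{0\}$ to $*$. Define
$$
s:S^{d-1}\to W_i^0,\qquad s(v):=\bigl(k_0,\,t\mapsto\iota'(tv)\bigr).
$$
Extend the projection $W_1^0\to K_1$ to $W_1^0\cup_sB^d$ by the constant
$k_0$. Then
\begin{equation}\label{eq:collapse}
W_1^0\cup_sB^d\to K_1\xrightarrow{g}T
\quad\text{is homotopic to}\quad
W_1^0\cup_sB^d\to B^d/S^{d-1}\xrightarrow{\iota}T.
\end{equation}
At time $\tau$ the homotopy sends $(x,\omega)$ to $\omega(\tau)$ and
$v\in B^d$ to $\iota'(\tau v)$.

Next construct towers $W^r=(W_i^r)_{i\ge i_r}$ with $1=i_0<i_1<\cdots$. At
step $r$, select a class $b\in H^k(W^r)$ with $k\ge d$. If it has finite
order, only discard the first term of the tower. Otherwise represent it by a
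map from a later term to $K(\Z,k)$ and apply Step~1. The composition of this
map with $s$ is null-homotopic, because $k>d-1$. One choice of null-homotopy
lifts $s$ compatibly to all terms of the new tower. By countability, we can
arrange that the image of every class of degree at least $d$ of every $W^r$
is eventually selected.

The diagonal terms $W^r_{i_r}$ form a tower $W$ with
$H^j(W)=\varinjlim_rH^j(W^r)$. By Step~1, this group is $H^j(K)$ for $j<d$,
and it is a torsion group for $j\ge d$. Thus
\begin{equation}\label{eq:W}
H^1(W)\cong H^1(K),\qquad H^j(W;\Q)=0\quad\text{for every }j\ge2.
\end{equation}

Put $n:=d+1\ge3$. Each term of $W$ has finite-dimensional $n$th rational
cohomology. By \eqref{eq:W}, we may therefore pass to a subsequence, keeping
the first term, whose bonding maps are zero on $H_n(\,\cdot\,;\Q)$. Number
its terms by $i=1,2,\ldots$, and take CW approximations relative to
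$S^{d-1}$. We obtain connected complexes $V_i\supset S^{d-1}$ with finite
skeleta, cellular maps $f_i:V_{i+1}\to V_i$ that are the identity on
$S^{d-1}$, and maps $\varphi_i:V_i\to K_i$ that equal $k_0$ on $S^{d-1}$.
The maps $\varphi_if_i$ and $\varphi_{i+1}$ are homotopic in $K_i$ relative
to $S^{d-1}$.

\emph{Step 3: truncation.}
The $n$-skeleta of the $V_i$ are compact, but they acquire new homology in
degree $n$. We remove it by changing the top cells and the bonding maps. Let
$U_i$ be the $(n-1)$-skeleton of $V_i$, and take a base point in $S^{d-1}$.
Since $n\ge3$, the group
$$
M_i:=\pi_n(V_i^{(n)},U_i)
$$
is the free $\Z[\pi_1U_i]$-module on the $n$-cells of $V_i$
\cite[Lemma~4.38]{Hatcher}. The Hurewicz homomorphism maps it onto the
cellular chain group $C_n(V_i)$. The kernel $R_i$ of $M_i\to\pi_n(V_i,U_i)$
contains the attaching classes of the $(n+1)$-cells. Hence every cellular
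$n$-boundary is the Hurewicz image of an element of $R_i$.

Given an integer $N_i\ge1$, form a finite complex $J_i$ as follows. For each
$n$-cell $a$ of $V_i$, choose a map $(B^n,S^{n-1})\to(V_i^{(n)},U_i)$
representing $N_ia$, and attach an $n$-cell to $U_i$ along its boundary. The
chosen maps define $\nu_i:J_i\to V_i^{(n)}$, equal to the identity on $U_i$.
On cellular $n$-chains, $\nu_i$ is multiplication by $N_i$. In particular,
$J_i\to V_i$ induces isomorphisms on integral $H^1$ and on rational
cohomology in degrees below $n$. Also, $\nu_i$ maps $\pi_n(J_i,U_i)$ onto
$N_iM_i$.

Start with $N_1:=1$, and suppose that $N_i$ has been chosen. Since $f_i$ is
zero on rational $n$th homology, there is an integer $q\ge1$ such that
$qf_{i\#}$ sends all $n$-cycles of $V_{i+1}$ to boundaries. Put
$N_{i+1}:=qN_i$. The cycles form a direct summand of $C_n(V_{i+1})$; let
$\operatorname{pr}$ be a projection onto it. For each $n$-cell $a$ of
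$V_{i+1}$, choose $\beta_a\in R_i$ with Hurewicz image
$qf_{i\#}(\operatorname{pr}a)$, and then $\mu_a\in\pi_n(J_i,U_i)$ with
\begin{equation}\label{eq:mu}
\nu_{i*}\mu_a=N_i(qf_{i*}a-\beta_a).
\end{equation}

The classes $\nu_{i*}\mu_a$ and $f_{i*}(N_{i+1}a)$ agree in
$\pi_n(V_i,U_i)$. Take a homotopy of pairs between their representatives. Its
restriction to the boundary sphere lies in $U_i$, and we add this restriction
as a collar to the representative of $\mu_a$. The new representative extends
$f_i|_{U_{i+1}}$ over the cell of $J_{i+1}$ corresponding to $a$. Doing this
for all cells, we obtain a map $f_i':J_{i+1}\to J_i$ such that
$$
\nu_if_i'\simeq f_i\nu_{i+1}\quad\text{in }V_i,\text{ relative to }U_{i+1}.
$$
By \eqref{eq:mu}, its chain map in degree $n$ is
$a\mapsto qf_{i\#}(a-\operatorname{pr}a)$. Here we identify the $n$-chains of
$J_i$ with those of $V_i$; the two boundary operators differ by the factor
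$N_i$ and have the same cycles. The displayed chain map vanishes on cycles.
Thus $f_i'$ is zero on $H_n$.

\emph{Step 4: the limit.}
The space $J:=\varprojlim(J_i,f_i')$ is a continuum of dimension at most $n$.
By \eqref{eq:W} and Step~3, it has the cohomology stated in (i). It contains
$S^{d-1}$, because the bonding maps are the identity there. Put
$L:=J\cup_{S^{d-1}}B^d$, and let $\kappa$ collapse $J$ to a point. Define
$\phi_i$ to be
$$
J\longrightarrow J_i\xrightarrow{\nu_i}V_i\xrightarrow{\varphi_i}K_i
$$
on $J$, and $k_0$ on $B^d$. All the homotopies between bonding maps were
relative to $S^{d-1}$, which gives (ii). Finally, $\phi_1$ factors through a
map $L\to W_1^0\cup_sB^d$ that sends $J$ into $W_1^0$ and is the identity on
the ball. Hence (iii) follows from \eqref{eq:collapse}.
\end{proof}

\begin{proposition}\label{prop:high}
Let $K$ be a finite-dimensional continuum, let $d\ge2$, and assume that
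$H^j(K;\Q)=0$ for $2\le j<d$. Let $c\in H^d(K;\Q)$ be nonzero. Then there is
an obstruction in dimension $d+2$, and also one in dimension $d+1$ if
$c^2=0$. Each of their fibres is a point, a copy of $K$, or a continuum $J$
with $H^1(J)\cong H^1(K)$ and $H^j(J;\Q)=0$ for all $j\ge2$.
\end{proposition}

\begin{proof}
Embed $K$ in a Euclidean space, and write it as the intersection of
decreasing connected compact polyhedral neighborhoods $K_i$. After discarding
finitely many of them, $c$ is the restriction of a class
$c_1\in H^d(K_1;\Q)$, and $c_1^2=0$ if $c^2=0$.

For the obstruction in dimension $d+1$, put $T:=S^d$ and
$\iota:=\mathrm{id}$, and let $g:K_1\to T$ be given by
Lemma~\ref{lem:sphere}. For the obstruction in dimension $d+2$, let $T$ be
the space of paths $[-1,1]\to(\R^{d+1}\times\R)\setminus\{0\}$ from $(0,-1)$
to $(0,1)$. It is an absolute neighborhood retract homotopy equivalent to
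$\Omega S^{d+1}$, and
$$
\iota(v)(s):=((1-s^2)v,s),\qquad v\in S^d,
$$
generates $\pi_d(T)$. Cup products vanish in a suspension, so
Lemma~\ref{lem:sphere} applies to the suspension of $c_1$. Let $g:K_1\to T$ be
the adjoint of the resulting map to $S^{d+1}$. In both cases a generator of
$H^d(T)$ pulls back to a nonzero rational multiple of $c_1$. Thus
Lemma~\ref{lem:main} provides $L$, $\kappa$, and $\phi_i$.

Concatenating the homotopies in (ii), we obtain $\Lambda:L\times(0,1]\to K_1$
with $\Lambda(\cdot,1)=\phi_1$ and $\Lambda(L\times(0,1/i])\subset K_i$. Fix
an embedding $\epsilon:L\to\R^N$, and define
$$
\Gamma:=\{(t\kappa(z),t\epsilon(z),\Lambda(z,t)):z\in L,\ 0<t\le1\}
\cup(\{(0,0)\}\times K).
$$
Since $\bigcap K_i=K$, this is a compact subset of
$B^{d+1}\times\R^N\times K_1$. Let $\pi$ and $\phi$ be its first and last
coordinate. The fibre of $\pi$ over $0$ is $K$, and its fibre over $tv$, with
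$t>0$ and $v\in S^d$, is homeomorphic to $\kappa^{-1}(v)$. By (iii), $g\phi$
and $\iota\pi$ are homotopic on $\pi^{-1}(S^d)$. If $T=S^d$, this says that
$\pi$ is an obstruction.

In the other case, homotopy extension gives a map $G:\Gamma\to T$ that equals
$\iota\pi$ on $\pi^{-1}(S^d)$. The map $(z,s)\mapsto G(z)(s)$ has no zero on
$\Gamma\times[-1,1]$. Over the boundary of $B^{d+1}\times[-1,1]$ it equals
$((1-s^2)\pi(z),s)$, and the segment from this point to $(\pi(z),s)$ avoids
zero. Hence $(z,s)\mapsto(\pi(z),s)$ is an obstruction in dimension $d+2$.
\end{proof}

\section{Maximality for generalized equations}
\label{sec:maximal}

We now place rescaled copies of an obstruction along a sequence of target
points tending to the origin.

\begin{proposition}\label{prop:realization}
Let $\pi$ be an obstruction in dimension $m=\dim Y$, and let $\K$ consist of
the one-point spaces and the homeomorphic copies of the fibres of $\pi$. Then
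there are $n$, a mapping $F:\R^n\tto Y$ with $F(0)=\{0\}$, and a $C^\infty$
mapping $f:\R^n\to Y$ whose Taylor series at $0$ vanishes, such that, with
$\bx=0$ and $\by=0$,
\begin{enumerate}[label={\rm(\roman*)}]
\item $F$ is linearly open at $(0,0)$, and there is $a>0$ such that $(f,F)$
satisfies the $\K$-perturbation condition for every $\lambda\in(0,a)$;
\item if $p\ge2$, then $(f,F)$ satisfies the $\K$-model condition along
$h=0$;
\item the range of $f+F$ is not a neighborhood of $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Identify $Y$ with $\R^m$, and write $|\cdot|$ for Euclidean norms. We may
assume that $\pi$ maps $\Gamma$ onto $B^m$. Let $g:\Gamma\to S^{m-1}$ equal
$\pi$ over $S^{m-1}$, and let $\epsilon:\Gamma\to B^N$ be an embedding.
Define $\Phi:\R^m\tto\R^m\times\R^N$ by
$$
\Phi(w):=
\begin{cases}
\{(g(z),\epsilon(z)):\pi(z)=w\},&|w|\le1,\\
\max\{2-|w|,0\}\,\Phi(w/|w|),&|w|>1.
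\end{cases}
$$
Its graph is closed, its values belong to $\K$, and their elements have norm
at most $2$. Moreover,
\begin{equation}\label{eq:miss}
0<|w+u|\le2\quad\text{whenever }|w|\le2\text{ and }(u,v)\in\Phi(w).
\end{equation}
Indeed, if $|w|<1$, then $|u|=1$. If $1\le|w|\le2$, then
$u=(2-|w|)w/|w|$ and $|w+u|=2$.

Let $\theta(y):=\exp(-|y|^{-2})$, with $\theta(0):=0$. Fix $y_0\ne0$ and put
$y_j:=2^{-j}y_0$. Choose $\delta_j>0$ so small that the closed balls $B_j$ of
radius $2\delta_j$ about $y_j$ are pairwise disjoint and that
$2\delta_j\le|y|\theta(y)$ on $B_j$. Define
$$
\Theta(y):=\frac{\delta_j}{\theta(y)}\,
\Phi\Bigl(\frac{y-y_j}{\delta_j}\Bigr)\quad\text{for }y\in B_j,
$$
and $\Theta(y):=\{0\}$ elsewhere. The elements of $\Theta(y)$ have norm at
most $|y|$, and the balls accumulate only at $0$. Hence $\Theta$ has a closed
graph.

Write points of $\R^n:=\R^m\times\R^m\times\R^N\times\R$ as $x=(y,u,v,s)$,
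and consider the closed set
$$
C:=\{x:(u,v)\in\Theta(y),\ s\ge0,\ |u|^2+|v|^2+s^2=|y|^2\}.
$$
Put
$$
F(x):=\begin{cases}\{y\},&x\in C,\\ \varnothing,&x\notin C,\end{cases}
\qquad\qquad f(x):=\theta(y)u.
$$
The fibre $F^{-1}(y)$ is homeomorphic to $\Theta(y)$ and lies on the sphere
of radius $\sqrt2|y|$. Its intersection with $\ball[0,t]$ is therefore the
whole fibre if $\sqrt2|y|\le t$, and is empty otherwise. In particular, $F$
maps $\ball[0,t]$ onto the ball of radius $t/\sqrt2$.

Choose $a\in(0,1]$ so that $\|w\|_\Sigma\le pa$ implies $\sqrt2|w|\le1$. For
$t\le1$, every $w\in Q_p(at)$ has $\|w\|_\Sigma\le pat$ and thus belongs to
$F(\ball[0,t])$. Since $f$ is flat at $0$, we have $q_p(f(x))=o(|x|)$. This
proves (i). For (ii), take $E:=\R^n$ and $v_t:=0$. Then $A_t=0$ and $y_t=0$.
For $t\le1$ and $w\in D_t(a\rho t\ball_Y^\Sigma)$ we have
$\sqrt2|w|\le\rho t$, so the set in Definition~\ref{def:model}(ii) is the
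whole fibre $F^{-1}(w)$.

Finally, let $x\in C$. If $y$ lies in none of the balls $B_j$, then $u=0$ and
$(f+F)(x)=\{y\}$. If $y=y_j+\delta_jw\in B_j$, then the only element of
$(f+F)(x)$ is $y_j+\delta_j(w+u')$ with $(u',v')\in\Phi(w)$. By
\eqref{eq:miss}, it belongs to $B_j\setminus\{y_j\}$. Thus no $y_j$ is in the
range of $f+F$, which proves (iii).
\end{proof}

\begin{remark}
To obtain a nonzero direction $h$ in (ii), add a variable on which $f$ and
$F$ do not depend, let $h$ be its coordinate vector, and keep $E$ unchanged.
The proof also works with $\theta(y)=|y|^{2k}$ for any $2k\ge p$. The
perturbation is then a homogeneous polynomial of degree $2k+1$.
\end{remark}

\begin{theorem}\label{thm:maximal}
Let $\dim Y=m\ge2$, with any decomposition of $Y$, and let $\ell$ be a prime.
Let $K$ be a finite-dimensional compactum that does not belong to
$\K_{m,\ell}$, and let $\K$ consist of $\K_{\infty,\ell}$ and the
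homeomorphic copies of $K$. Then there is an obstruction in dimension $m$
with all fibres in $\K$.

Consequently, there is a pair $(f,F)$, with $f$ of class $C^\infty$ and flat
at $\bx$, that satisfies the $\K$-perturbation condition and, if $p\ge2$, the
$\K$-model condition, while the range of $f+F$ is not a neighborhood of
$\by$. In particular, neither part of Theorem~\ref{thm:transfer} survives the
addition of $K$ to $\K_{m,\ell}$.
\end{theorem}

\begin{proof}
If (K1) fails, apply Proposition~\ref{prop:low}(a) or (c). Suppose that (K1)
holds. Then (K2) or (K3) fails, so there is a least $d\ge2$ with
$H^d(K;\Q)\ne0$. Either $d\le m-2$, or $d=m-1$ and some nonzero class of
degree $d$ has square zero. In both cases Proposition~\ref{prop:high} gives an
obstruction in a dimension at most $m$. Its auxiliary fibre $J$ belongs to
$\K_{\infty,\ell}$, because $H^1(J)\cong H^1(K)$ is $\ell$-divisible. In every
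case, Lemma~\ref{lem:raise} and Proposition~\ref{prop:realization} complete
the proof.
\end{proof}

\section{Examples and applications}
\label{sec:examples}

\subsection{Locally connected fibres}

For a large family of compacta, which includes all polyhedra and all compact
semialgebraic sets, the counterexample needs no auxiliary fibres other than
the acyclic ones already admitted in \cite{Roubal}.

\begin{corollary}\label{cor:peano}
Let $K$ be a finite-dimensional compactum that is locally connected or has
$H^1(K)=0$. Let $\K$ consist of the acyclic compacta and the homeomorphic
copies of $K$. For $\dim Y=m\ge2$, each part of Theorem~\ref{thm:transfer}
(with $p\ge2$ in part {\rm(b)}) holds for $\K$ if and only if
\begin{equation}\label{eq:peano}
\widetilde H^j(K;\Q)=0\ \text{ for }j\le m-2
\quad\text{and}\quad
c^2\ne0\ \text{ for all }c\in H^{m-1}(K;\Q)\setminus\{0\}.
\end{equation}
\end{corollary}

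\begin{proof}
Rational classes of odd degree have square zero. Thus \eqref{eq:peano}
implies $H^1(K)=0$, also when $m=2$, and gives $\K\subset\K_{m,\ell}$.

Suppose that \eqref{eq:peano} fails. If $K$ is disconnected or $H^1(K)\ne0$,
use Proposition~\ref{prop:low}(a) or (b). Otherwise (K2) or (K3) fails, and we
use Proposition~\ref{prop:high} as in the preceding proof. Its fibre $J$ is
now acyclic. Conclude by Lemma~\ref{lem:raise} and
Proposition~\ref{prop:realization}.
\end{proof}

For even $m$, condition \eqref{eq:peano} is rational acyclicity in degrees up
to $m-1$. For odd $m$, it depends on the ring structure.

\begin{example}[Three equations and four-dimensional fibres]\label{ex:four}
Let $m=3$, and let $K$ be a closed simply connected four-manifold. Condition
\eqref{eq:peano} says that the intersection form has no nonzero rational
isotropic vector. Every indefinite unimodular form has one
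\cite[Chapter~V]{Serre}. Hence $K$ may be admitted together with the acyclic
fibres exactly when its form is definite or of rank zero. For instance,
$\mathbb{CP}^2\#\mathbb{CP}^2$ may be admitted and $S^2\times S^2$ may not,
although their cohomology groups are the same.

Consider also the mapping cylinder $\Gamma$ of the inclusion
$S^2\subset\mathbb{CP}^2$, projected onto $B^3$ with central fibre
$\mathbb{CP}^2$. Theorem~\ref{thm:coincidence} applies to it. The generator
of $H^2(S^2)$ extends to $\Gamma$, so $H^3(B^3,S^2)\to H^3(\Gamma,S^2)$ is
zero with any coefficients. Thus the theorem holds here although the
fundamental class is lost.
\end{example}

\subsection{Maximal forms of the Eilenberg--Montgomery theorem}

\begin{corollary}\label{cor:fixed}
Let $\ell$ be a prime. Every mapping $\Phi:B^n\tto B^n$ with a closed graph
and values in $\K_{\infty,\ell}$ has a fixed point. If $K$ is a
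finite-dimensional compactum outside $\K_{\infty,\ell}$, then for some $n$
there is a mapping $\Phi:B^n\tto B^n$ with a closed graph and without fixed
points, each value of which belongs to $\K_{\infty,\ell}$ or is homeomorphic
to $K$.
\end{corollary}

\begin{proof}
For $n=1$ the values are intervals, and Kakutani's theorem applies. For
$n\ge2$, apply Theorem~\ref{thm:coincidence} to the two projections of
$\gph\Phi$.

If $K\notin\K_{\infty,\ell}$, then Theorem~\ref{thm:maximal} gives, for some
$m$, an obstruction $\pi:\Gamma\to B^m$ with the stated fibres and an
extension $g:\Gamma\to S^{m-1}$. Embed $\Gamma$ in a ball $B^n$, extend $-g$
to a map $\sigma:B^n\to B^m$, and put $\Phi(x):=\pi^{-1}(\sigma(x))$. A fixed
point would satisfy $\pi(x)=-g(x)\in S^{m-1}$. This is impossible, because
$g=\pi$ over $S^{m-1}$.
\end{proof}

\begin{example}[There is no weakest fibre condition]
In every dimension, the dyadic solenoid $\Sigma_2$ may be admitted together
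with all acyclic fibres, and so may the triadic solenoid $\Sigma_3$. However,
$H^1(\Sigma_3)=\Z[1/3]$ is not divisible by two. By
Theorem~\ref{thm:maximal}, for $m\ge2$ no class for which
Theorem~\ref{thm:transfer} holds contains both $\K_{\infty,2}$ and
$\Sigma_3$. In particular, the prime in (K1) cannot be allowed to vary from
fibre to fibre.

Divisibility helps only in degree one. The suspension of $\Sigma_2$ has
$H^1=0$ and $H^2=\Z[1/2]$, and its cup products vanish. By
Corollary~\ref{cor:peano}, it cannot be admitted together with the acyclic
fibres when $m\ge3$.
\end{example}

\section{Conclusions and outlook}

For every finite target dimension $m\ge2$ and every prime $\ell$, the
acyclicity hypothesis in the perturbation and exact-model theorems of
\cite{Roubal} can be replaced by (K1)--(K3), and no further
finite-dimensional compactum can then be admitted. This limit depends on the
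dimension of the target but not on its grading, and it is not moved by
requiring the perturbation to be smooth and flat.

Two questions are left open. First, we do not show that the classes
$\K_{m,\ell}$ are the only maximal extensions of acyclicity. By
Corollary~\ref{cor:peano}, any other extension can go beyond
\eqref{eq:peano} only through continua that are not locally connected and
have $H^1\ne0$. Second, the counterexamples are general closed-graph mappings
whose source dimension depends on the fibre. Larger classes may be admissible
when the source dimension is bounded or when $F$ is required to be
semialgebraic.

\end{document}
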